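# Minimax Model Checking for Ordinary Differential Equations with a Hyperbolic Chaotic Attractor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parametric system of ordinary differential equations is to be checked against all nearby smooth vector fields, using $n$ noisy observations of one trajectory over a time span $T$. We determine the exact asymptotic minimax power when the trajectory is stationary on a uniformly hyperbolic chaotic attractor. Departures from the model are measured by the phase diffusion they induce, a seminorm that ignores changes of coordinates to first order. Over a fixed $C^s$ class, the minimax separation rate is $(nT)^{-1/2}$. This is faster than $n^{-1/2}$ and depends on neither the dimension nor $s$. The minimax power depends only on the level, the separation and the number of parameters, and a phase matching-based test attains it. We assume $n^\kappa\le T\le n^{1-\kappa}$, large $s$, a model with a free time scale whose parameters are identified by the phase, and a non-flatness condition on the attractor that always holds in dimension three. The errors are sub-Gaussian, and Gaussian for the lower bound.

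## 1 Introduction

Oscillating systems in physics, ecology and neuroscience are commonly described by ordinary differential equations (ODEs), and they are often recorded over many cycles. Suppose that a $p$-dimensional state satisfies
$$X'(t)=G(X(t)),\qquad 0\le t\le T, \tag{1.1}$$
and is observed at random times as
$$Y_i=X(t_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{1.2}$$
with error covariance $\sigma^2I_p$. A model check asks whether $G$ belongs to a family $\mathcal F=\{f(\cdot;\theta):\theta\in\Theta\}$. We study how small a departure of unknown form can be detected, and by which test.

Liu, Fang and Zhu (2020) constructed tests based on trajectory, integral and gradient matching for fixed $T$. The first two detect a disturbance of fixed shape and size $n^{-1/2}h^{-1/4}$, where $h\to0$ is a bandwidth. They distinguished disturbances of the trajectory from disturbances of its derivative, and showed that the two have the same order. They also observed that a small change in the derivative can alter the trajectory greatly, and they asked what a global smoothing test could achieve. Related work includes the diagnostics of Hooker and Ellner (2015), the estimation lower bounds of Schötz and Siebel (2024), and the change detection method of Zhang and Yao (2026).

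For regressions, the limits of model checking are well understood. Local smoothing tests such as that of Zheng (1996) can have uniform power over smoothness classes, but the minimax $L^2$ rate is only $n^{-2s/(4s+p)}$ (Guerre and Lavergne, 2002). Global smoothing tests such as that of Stute (1997) detect each fixed direction at the rate $n^{-1/2}$. However, their power is appreciable in only finitely many directions (Janssen, 2000). For noisy chaotic systems, the literature has concentrated on estimation and denoising; see Lalley (1999) and McGoff, Mukherjee and Pillai (2015).

We show that checking a chaotic ODE behaves differently. An error in the vector field makes the fitted trajectory run ahead of or behind the true one. Chaos turns this timing error into a one-dimensional Brownian motion, whatever the shape of the error in the field. A single partial sum process can therefore search all directions at once.

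Let $\Delta(G)$ be the size of this phase diffusion for the best fitting member of $\mathcal F$. Our main result is that, for Gaussian errors,
$$\sup_{\text{level-}\alpha\text{ tests}}\ \inf_{G\in\mathcal G:\ \Delta(G)\ge b\sigma(nT)^{-1/2}}P_G(\text{reject})\longrightarrow\beta(b), \tag{1.3}$$
where $\beta$ is explicit, $\beta(0+)=\alpha$ and $\beta(\infty)=1$. The class $\mathcal G$ is a fixed neighbourhood, within a $C^s$ ball, of a field with a uniformly hyperbolic chaotic attractor. We require a stationary trajectory, $n^\kappa\le T\le n^{1-\kappa}$, large $s$, a free time scale, and the identifiability and non-flatness conditions of Section 2.

Several ingredients are known. Time dilation along the flow is standard in shadowing-based sensitivity analysis (Wang, Hu and Blonigan, 2014; Lasagna, Sharma and Meyers, 2019). Its long-run variance is the quantity underlying pressure metrics (McMullen, 2008). Our limiting problem is that of testing the null hypothesis of cointegration (Shin, 1994; Jansson, 2005). Elliott and Müller (2006) showed that many kinds of persistent coefficient variation share one optimal test.

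The new difficulty is uniformity over $\mathcal G$. The phase diffusion of an alternative can be far smaller than its norm, and it might be produced in a region that the trajectory never visits. We exclude this by a Markov-type inequality for smooth functions on the attractor. We combine it with an invariance principle for observables whose norm exceeds their long-run standard deviation by a factor of more than $\sqrt T$.

Section 2 defines the phase distance. Section 3 constructs the test and studies it under the null, global and local alternatives. Section 4 gives the matching lower bound, and Section 5 lists remaining questions. The full assumptions and the proofs are in the supplementary material.

## 2 Particularity of checking chaotic ODE models

Write $\theta=(\tau,\theta_1,\dots,\theta_q)$, where $f(\cdot;\theta)$ is proportional to the time scale $\tau$. Suppose that $f_0=f(\cdot;\theta^0)$ has a hyperbolic attractor inside a closed ball $\mathcal X$. With norms taken on $\mathcal X$, put
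$$\mathcal B=\{F:\|F\|_{C^s}\le L\},\qquad \mathcal G=\{G\in\mathcal B:\|G-f_0\|_{C^4}\le\varepsilon_0\},$$
where $\varepsilon_0$ is small and does not depend on $n$.

Each $G\in\mathcal G$ has a nearby hyperbolic attractor $\Lambda_G$ with physical (SRB) measure $\mu_G$. Under $P_G$, the initial value has law $\mu_G$. A *solution* will mean a solution on $[0,T]$ that stays in $\mathcal X$.

### 2.1 Two types of local alternatives over a long time span

On $\Lambda_G$ there is an invariant splitting $\mathbb R^p=E^s\oplus E^u\oplus\mathbb RG$. Let $P^s$ and $P^u$ be the first two projections. Let $\ell_G(x)$ be the row vector that vanishes on $E^s\oplus E^u$ and satisfies $\ell_G(x)G(x)=1$.

Put $A(t)=\nabla G(X(t))$, and let $\Phi(t,t')$ be the transition matrix of $y'=Ay$. For a vector field $g$, define
$$K(t,t')=\begin{cases}\Phi(t,t')P^s,&t>t',\\-\Phi(t,t')P^u,&t<t',\end{cases}\qquad \zeta_g(X(t))=\int_{\mathbb R}K(t,t')g(X(t'))\,dt'. \tag{2.1}$$
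The kernel decays exponentially, so $\zeta_g$ is bounded. The linearized equation $y'=Ay+g(X)$ has the solution
$$\zeta_g(X(t))+X'(t)\int_0^t(\ell_Gg)(X(t'))\,dt'. \tag{2.2}$$
The integral is a phase error. Its drift and diffusion coefficient are
$$m_G(g)=\int\ell_Gg\,d\mu_G,\qquad d_G^2(g)=\lim_{t\to\infty}\frac1t\operatorname{Var}\int_0^t(\ell_Gg)(X(t'))\,dt'. \tag{2.3}$$

Refitting $\tau$ removes the drift, because $m_G(G)=1$ and $d_G(G)=0$. The diffusion remains. To first order, a disturbance $\delta g$ of the derivative thus becomes a disturbance of order $\delta\sqrt T\,d_G(g)$ of the trajectory.

### 2.2 The phase distance

Let $v_G^2=\int|G|^2d\mu_G$, and define
$$\Delta(G)=v_G\inf\{d_G(F-G):F\in\mathcal F,\ m_G(F-G)=0\}. \tag{2.4}$$

The map $d_G$ is a Hilbert seminorm. By the Livšic theorem, $d_G(g)=0$ exactly when $\ell_Gg$ has the same average on every closed orbit (Parry and Pollicott, 1990). By (2.2), this means that $g$ changes all periods by a common factor, to first order.

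Infinitesimal changes of coordinates have this property, and they must be excluded from any rate faster than $n^{-1/2}$. Indeed, a change of coordinates of size $o(n^{-1/2})$ moves the whole trajectory by $o(n^{-1/2})$, which is undetectable in Gaussian noise.

We use two structural conditions. First, the phase identifies the parameters:
$$|m_{f_0}(f(\cdot;\theta)-f_0)|+d_{f_0}(f(\cdot;\theta)-f_0)\ge c|\theta-\theta^0|,\qquad\theta\in\Theta. \tag{2.5}$$
Locally, this says that no nonzero combination of $\theta_1,\dots,\theta_q$ changes all periods proportionally to first order.

Second, the attractor of $f_0$ is *non-flat*. Call its intersection with a local strong stable manifold a slice. We require that no nonempty relatively open part of a slice lies in a $C^1$ hypersurface of that manifold.

Slices of a chaotic attractor have no isolated points. Non-flatness therefore holds when $\dim E^s=1$, and hence for every hyperbolic chaotic attractor in $\mathbb R^3$. In any dimension, it holds if all open parts of slices have Hausdorff dimension above $\dim E^s-1$.

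## 3 Phase matching-based test

### 3.1 The hypotheses and test statistic

For $b>0$, consider
$$H_0:\ G\in\mathcal F\cap\mathcal G,\qquad H_{1n}(b):\ G\in\mathcal G,\ \ \Delta(G)\ge b\sigma(nT)^{-1/2}.$$

For a class $\mathcal C$ of fields, let $\mathrm{RSS}(\mathcal C)$ be the infimum of $\sum_i|Y_i-Z(t_i)|^2$ over all solutions $Z$ of all fields in $\mathcal C$. Let $(\hat\theta,\hat X)$ attain $\mathrm{RSS}(\mathcal F)$, and put $\hat\sigma^2=\mathrm{RSS}(\mathcal F)/(np)$. Gross departures are screened out by the event
$$\mathcal A_n=\{\mathrm{RSS}(\mathcal F)-\mathrm{RSS}(\mathcal B)\le n^{5p/s}\}. \tag{3.1}$$

We estimate $\ell_G$ by the adjoint method used for phase response curves. Let $\hat\ell$ be a solution of smallest supremum norm of
$$\hat\ell'=-\hat\ell\,\nabla f(\hat X;\hat\theta),\qquad\hat\ell\hat X'=1.$$
(If $\hat X$ is constant, we reject.) For $0\le u\le1$, define
$$\hat W_j(u)=T^{-1/2}\int_0^{uT}\hat\ell(t)\,\partial_{\theta_j}f(\hat X(t);\hat\theta)\,dt,\qquad j=1,\dots,q.$$

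Let $\hat M$ be the orthogonal projection of $L^2[0,1]$ onto the complement of $\operatorname{span}(1,u,\hat W_1,\dots,\hat W_q)$. Write $1_u$ for the indicator of $[0,u]$ and $u_i=t_i/T$. The cumulative residual in the direction of motion is
$$R_n(u)=\frac{\sum_i(\hat M1_u)(u_i)\,\hat X'(t_i)^{\mathrm T}\{Y_i-\hat X(t_i)\}}{\hat\sigma\{\sum_i|\hat X'(t_i)|^2\}^{1/2}}. \tag{3.2}$$
Let $\hat\Gamma$ be the integral operator with kernel $\int1_u\,\hat M1_{u'}$. The test statistic is
$$PM_n=\frac{b^2}2\int_0^1R_n\,(I+b^2\hat\Gamma)^{-1}R_n\,du-\frac12\log\det(I+b^2\hat\Gamma). \tag{3.3}$$

To describe its limit, define $M$ and $\Gamma$ in the same way from $q$ independent standard Brownian motions. Let $\gamma_j$ be the eigenvalues of $\Gamma$, so that $\sum_j\gamma_j\le1/2$. With independent standard normal variables $z_j$, independent of $\Gamma$, put
$$\mathcal L(b,b')=\frac12\sum_j\left\{b^2\gamma_j\frac{1+b'^2\gamma_j}{1+b^2\gamma_j}z_j^2-\log(1+b^2\gamma_j)\right\}.$$
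Let $c_\alpha$ be the upper $\alpha$ quantile of $\mathcal L(b,0)$, and define
$$\beta(b)=P\{\mathcal L(b,b)>c_\alpha\}. \tag{3.4}$$
Both depend only on $(\alpha,b,q)$.

**The test rejects if $\mathcal A_n$ fails or if $PM_n>c_\alpha$.** It uses $s$ and $L$, but not $\theta^0$, $\sigma$ or the initial value.

### 3.2 Asymptotic properties

The first lemma describes the screening step.

**Lemma 1.** *Assume sets A–C of the supplement. Uniformly under $H_0$, $P_G(\mathcal A_n)\to1$. There is a constant $C_*$, depending only on $f_0$, such that with probability tending to one uniformly in $G\in\mathcal G$, the event $\mathcal A_n$ implies*
$$\sum_i|\hat X(t_i)-X(t_i)|^2\le n^{C_*/s},\qquad\sup_{\Lambda_G}|f(\cdot;\hat\theta)-G|\le n^{-1/2+C_*/s}.$$

It therefore remains to study fields that satisfy
$$\min_{\theta\in\Theta}\sup_{\Lambda_G}|f(\cdot;\theta)-G|\le n^{-1/2+C_*/s}. \tag{3.5}$$

**Lemma 2.** *Assume sets A–C. Let $G=G_n$ satisfy either $H_0$, or both $H_{1n}(b)$ and (3.5). There are numbers $b_n$, with $b_n=0$ in the first case and $\liminf b_n\ge b$ in the second, such that on $\mathcal A_n$*
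$$\frac{\hat\sigma}\sigma R_n=B_n+b_nV_n+o_P(1),\qquad\hat\Gamma=\Gamma_n+o_P(1),\qquad\hat\sigma=\sigma+o_P(1).$$
*Here $(B_n,V_n,\Gamma_n)\xrightarrow{d}(B,V,\Gamma)$, with functions in $L^2[0,1]$ and operators in trace norm. Given $\Gamma$, the processes $B$ and $V$ are independent and centred Gaussian, with covariances $\Gamma$ and $\Gamma^2$.*

The shape of the alternative enters this limit only through $b_n$. We first state the result under the null hypothesis.

**Theorem 3.1.** *Under sets A–C,*
$$\sup_{G\in\mathcal F\cap\mathcal G}|P_G(\text{reject})-\alpha|\to0.$$

Next we consider global alternatives.

**Theorem 3.2.** *Under sets A–C, the power tends to one uniformly over the fields $G\in\mathcal G$ that violate (3.5). In particular, the test is consistent against every fixed $G\in\mathcal G$ that agrees with no member of $\mathcal F$ on $\Lambda_G$.*

This includes alternatives with $\Delta(G)=0$. The next theorem treats local alternatives, uniformly over the whole class.

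**Theorem 3.3.** *Under sets A–C, for every $b>0$,*
$$\liminf_{n\to\infty}\ \inf_{G\in H_{1n}(b)}P_G(\text{reject})\ge\beta(b).$$

**Remark 1.** By Lemma 2, $\int R_n^2$ converges under $H_0$ to $\sum_j\gamma_jz_j^2$. This is the law tabulated by Shin (1994) for a regression with a trend and $q$ integrated regressors. Using it in place of $PM_n$ gives a test that does not involve $b$. The proof of Theorem 3.3 shows that its minimal limiting power tends to one as $b\to\infty$.

## 4 Minimax optimality

**Theorem 4.1.** *Assume sets A–C and Gaussian errors. If tests $\Psi_n$ satisfy $\limsup_n\sup_{G\in\mathcal F\cap\mathcal G}E_G\Psi_n\le\alpha$, then for every $b>0$*
$$\limsup_{n\to\infty}\ \inf_{G\in H_{1n}(b)}E_G\Psi_n\le\beta(b).$$
*Moreover, $\beta(b)\to\alpha$ as $b\to0$, and $\beta(b)\to1$ as $b\to\infty$.*

Since $\beta$ is continuous in $\alpha$, Theorems 3.1, 3.3 and 4.1 give (1.3). Thus $(nT)^{-1/2}$ is the minimax separation rate in the phase distance, and the phase matching-based test attains the exact asymptotic minimax power. That power is the same for all attractors, dimensions and smoothness classes covered by the assumptions.

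## 5 Conclusion

On a non-flat hyperbolic chaotic attractor, and under the stated sampling, smoothness and identifiability conditions, we have found the exact minimax power for checking an ODE model in the phase distance. After a screening step, the optimal statistic is of global smoothing type, although the trajectory oscillates rapidly.

Four questions remain. First, the proofs use uniform hyperbolicity and do not cover the Lorenz attractor. Second, we have not determined the least sufficient smoothness, or the rate when $T$ is comparable to $n$. Third, (2.5) excludes parameters that only change coordinates. Fourth, the screening step requires a nonparametric least squares fit, and we have studied neither its computation nor the finite-sample behaviour of the test.

---

# Supplementary Material

## S1 Additional assumptions

**Set A (observations).**

1. $n^\kappa\le T\le n^{1-\kappa}$ for a fixed $\kappa\in(0,1/2]$. The $t_i$ are i.i.d. uniform on $[0,T]$.
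2. The $\epsilon_i$ are i.i.d. with a fixed sub-Gaussian law, mean zero and covariance $\sigma^2I_p$, where $\sigma>0$.
3. $X(0)$ has law $\mu_G$. The initial value, the times and the errors are independent.

**Set B (model).**

1. $f$ is $C^\infty$ in $(x,\theta)$ and proportional to $\tau$. The set $\Theta\subset(0,\infty)\times\mathbb R^q$ is compact, with $\theta^0$ in its interior.
2. Condition (2.5) holds for some $c>0$.

**Set C (dynamics and alternatives).**

1. $f_0$ has a transitive, uniformly hyperbolic attractor in the interior of $\mathcal X$. It contains no equilibrium, is not a single closed orbit, and is non-flat.
2. The integer $s$ is at least a constant $s_0(f_0,\kappa)$, and $L>\max_\theta\|f(\cdot;\theta)\|_{C^s}$.
3. $\varepsilon_0>0$ is sufficiently small, depending on the model, $s$ and $L$.

## S2 Remark on notation

We drop the subscript $G$ when possible. We write $\varphi^t$ for the flow, $\lambda=n/T$, and $S(g)=\sup_\Lambda|g|$. A curve is identified with its values at the $t_i$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\mathbb R^{np}$. The norm $\|\cdot\|_I$ uses only the times in $I$. For a function $\phi$ on $[0,1]$, put
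$$\iota\phi=(\phi(u_i)X'(t_i))_i/\|X'\|,$$
and define $\hat\iota$ in the same way from $\hat X$.

Constants $c_0,c_1,C_0$ and all Hölder exponents depend only on $f_0$. Constants $c,C$ may also depend on the model, the error law, $s$ and $L$. Except for $c_1$, they may change from line to line. We write
$$x\preceq y\quad\text{if}\quad x\le Cn^{C_0/s}y.$$
This notation is used finitely many times. We choose $s_0$ so that every resulting factor $n^{C_0/s}$ is negligible against the fixed positive powers of $T$ and $\lambda$ that occur. All estimates are uniform in $G\in\mathcal G$.

## S3 Preliminary lemmas

We use the following standard facts.

**(F1)** The splitting is Hölder, and $|K(t,t')|\le Ce^{-c_0|t-t'|}$. Local strong stable and unstable manifolds are $C^s$ discs of uniform size with uniform bounds. Unstable manifolds lie in $\Lambda$. See Fisher and Hasselblatt (2019).

**(F2)** There is one mixing subshift of finite type $(\Sigma,\mathsf S)$ with the following properties. For each $G\in\mathcal G$ there are Hölder maps $\pi_G:\Sigma\to\Lambda_G$ and $h_G>0$ such that the flow takes $\pi_G(\xi)$ to $\pi_G(\mathsf S\xi)$ in time $h_G(\xi)$. The measure $\mu_G$ is the image of the normalized measure $\nu_G(d\xi)\,dy$ on $\{0\le y<h_G(\xi)\}$ under $(\xi,y)\mapsto\varphi^y\pi_G(\xi)$. Here $\nu_G$ is the Gibbs measure of a Hölder potential $\mathfrak p_G$ with zero pressure (Bowen and Ruelle, 1975). The functions $\pi_G,h_G,\mathfrak p_G$ and the splitting at $\pi_G$ are Lipschitz in $G$, from $C^4$ to a Hölder norm (Contreras, 1992; Ruelle, 2008).

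**(F3)** The transfer operators have a uniform spectral gap, and their leading eigendata depend continuously on $G$. The measures $\nu_G$ are uniformly exponentially $\psi$-mixing, and nonempty cylinders of length $l$ have measure at least $ce^{-C_0l}$ (Parry and Pollicott, 1990).

We record three consequences.

- Balls of radius $r\le1$ centred on $\Lambda$ have measure at least $cr^{C_0}$.
- As $G\to f_0$, the quantities $m_G(g)$, $d_G(g)$ and $v_G$ converge to those of $f_0$, uniformly over $\|g\|_{C^2}\le1$.
- The Hölder norm of $\zeta_g$ is at most $C\|g\|_{\mathrm{Lip}(\Lambda)}$. To see this, interpolate between the exponentially decreasing supremum norm and the at most exponentially increasing Hölder norm of the integrand in (2.1).

We realize $X$ on the suspension in (F2). For a function $k(\xi,y)$, let $\|k\|_*$ be the supremum over $0\le u<1$ of the Hölder norm of $\xi\mapsto k(\xi,uh(\xi))$. Write $k(t)$ for its value along the orbit. Hölder functions on $\Lambda$ are special cases.

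**Lemma 3 (invariance principle).** *Let $k$ have mean zero and long-run variance $d^2$. Then*
$$\int_0^{uT}k(t)\,dt=\sqrt T\,W^k(u)+\chi(uT)-\chi(0), \tag{S.1}$$
*where $\|\chi\|_*\le C\|k\|_*$ and*
$$E\sup_{u\le u''\le u'}|W^k(u'')-W^k(u)|^2\le Cd^2(u'-u+T^{-1}). \tag{S.2}$$
*There is $c_1>0$ with the following property. Let $G$ and a fixed number of centred functions $k_j$ depend on $n$. If their long-run covariance matrix is the identity and $\|k_j\|_*\le T^{1/2+c_1}$, then the $W^{k_j}$ converge jointly in law, in the uniform norm, to independent standard Brownian motions.*

*Proof.* Sinai's reduction to one-sided sequences and Gordin's martingale decomposition give
$$\int_0^{h(\xi)}k(\xi,y)\,dy=\eta(\xi)+\chi_0(\mathsf S\xi)-\chi_0(\xi).$$
Here $\eta$ depends only on future coordinates and is annihilated by the normalized transfer operator. By (F3), $\|\eta\|_*+\|\chi_0\|_*\le C\|k\|_*$. The $\eta\circ\mathsf S^j$ are reverse martingale differences under $\nu$, and $d^2=\nu(\eta^2)/\nu(h)$.

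Let $N(t)\le C(t+1)$ count the returns to the base up to time $t$. Then (S.1) holds with
$$W^k(u)=T^{-1/2}\sum_{j<N(uT)}\eta(\mathsf S^j\xi),\qquad\chi(\xi,y)=\chi_0(\xi)+\int_0^yk(\xi,\cdot).$$
The law of $\xi$ has bounded density $h/\nu(h)$ with respect to $\nu$. Doob's inequality and stationarity therefore give (S.2).

For the last assertion, note that $|\eta|\ge\|\eta\|_\infty/2$ on a cylinder of length at most $C+C_0\log(\|\eta\|_*/\|\eta\|_\infty)$. By (F3),
$$\|\eta\|_\infty\le C\|\eta\|_{L^2(\nu)}^{c_0}\|\eta\|_*^{1-c_0}.$$
With $c_1=c_0/4$, this gives $\|\eta_j\|_\infty\le CT^{1/2-c_1}$. The jumps of $W^{k_j}$ thus tend to zero uniformly.

The autocovariance of $\eta_i\eta_j$ at lag $l$ is at most $C\min(T^{1-2c_1},T^4e^{-cl})$. Its averages over a number of terms of order $T$ therefore have variance $O(T^{-2c_1}\log T)$. Hence the quadratic covariations converge.

The martingale invariance principle (McLeish, 1974), applied in reversed time, gives Brownian limits for the partial sums under $\nu$. The density $h/\nu(h)$ does not change the limit. It is uniformly approximated by functions of finitely many coordinates, and by mixing these are asymptotically independent of the sums. Finally, $N(uT)/T\to u/\nu(h)$ uniformly in probability. ∎

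**Lemma 4 (averaging).** *Let $\|k\|_*\le1$. Let $\phi_1,\phi_2$ be functions on $[0,1]$ determined by the orbit, with $\sup|\phi_j|=O_P(1)$ and $E|\phi_j(u)-\phi_j(u')|^2\le C(|u-u'|+T^{-1})$. Then*
$$\sup_u\Big|\frac1n\sum_{u_i\le u}(\phi_1\phi_2)(u_i)k(t_i)-\mu(k)\int_0^u\phi_1\phi_2\Big|=O_P(T^{-1/8}).$$

*Proof.* First let $\phi_1=\phi_2=1$. Given the orbit, the sum is within $O_P(n^{-1/2})$ of $T^{-1}\int_0^{uT}k$, uniformly in $u$. By Lemma 3, the total error is $O_P(T^{-1/2})$.

In general, freeze $\phi_1$ and $\phi_2$ on $\lceil T^{1/4}\rceil$ equal intervals. This changes both the sum and the integral by $O_P(T^{-1/8})$. For the resulting step functions, the first case gives an error $O_P(T^{-1/4})$. ∎

Markov inequalities on fractal sets are classical when the set stays quantitatively away from hyperplanes at every scale (Jonsson and Wallin, 1984). The next lemma needs only qualitative non-flatness, because the flow supplies the rescaling.

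**Lemma 5 (Markov-type inequality).** *There is $C_0$ such that, with $r=n^{-C_0/s}$, every $g$ with $\|g\|_{C^s}\le2L$ satisfies*
$$|\nabla^jg|\le Cr^{-j}\{S(g)+n^{-1}\},\qquad j=0,1,2,$$
*at all points within distance $r$ of $\Lambda$.*

*Proof.* Put $l=\lfloor s/2\rfloor$. For $y\in\Lambda$, let $w_y$ parametrize the local strong stable manifold by the open unit ball, with $w_y(0)=y$. Put $\Omega_y=w_y^{-1}(\Lambda)$.

**Step 1.** We claim that for each $\delta>0$, if $\varepsilon_0$ is small enough, then
$$\max_{j<l}|\nabla^jv(0)|\le\delta\|v\|_{C^l}+C_\delta\sup_{\Omega_y}|v| \tag{S.3}$$
for all functions $v$, all $y$ and all $G$.

Otherwise there are $G_i\to f_0$, points $y_i$, and functions with $\|v_i\|_{C^l}=1$, for which the left side exceeds $\delta$ and $\sup_{\Omega_{y_i}}|v_i|\to0$. Along a subsequence, $v_i\to v$ in $C^{l-1}$, and the charts converge to a stable chart of $f_0$ with slice $\Omega$.

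Every point of $\Omega$ is a limit of points of $\Omega_{y_i}$. To see this, approximate its image by points of $\Lambda_{G_i}$ using (F2). Their weak unstable manifolds lie in $\Lambda_{G_i}$ and cross the stable discs transversally at nearby points.

Hence $v=0$ on $\Omega$. By non-flatness and the implicit function theorem, a $C^1$ function vanishing on $\Omega$ has zero gradient there. By induction, all derivatives of $v$ of order below $l$ vanish at $0$. This is a contradiction.

**Step 2.** Now let $v$ be defined on $\mathcal X$, with $\|v\|_{C^l}\le2L$. Put
$$\mathcal N(t)=\sup_y\|v\circ\varphi^t\circ w_y\|_{C^l}.$$
In the stable charts, $\varphi^{t_*}$ is a map $\Upsilon$ with $\Upsilon(0)=0$ and $\|\Upsilon\|_{C^l}\le Ce^{-c_0t_*}$ for large $t_*$. This is the usual chain rule bound for a composition of uniform contractions, and $C$ does not depend on $t_*$.

Split $v\circ\varphi^t\circ w_y$ into its Taylor polynomial of degree $l-1$ and a remainder. On the range of $\Upsilon$, the $j$th derivative of the remainder is at most $Ce^{-c_0(l-j)t_*}\mathcal N(t)$. In the chain rule, it is multiplied by $j$ derivatives of $\Upsilon$. The polynomial is controlled by (S.3). Thus
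$$\mathcal N(t+t_*)\le C(e^{-c_0lt_*}+\delta)\mathcal N(t)+CC_\delta S(v).$$

Fix $t_*$, and then $\delta$, so that the first factor is at most $e^{-c_0lt_*/2}$. Iterating up to $t=2\log n/(c_0l)+O(1)$ gives $\mathcal N(t)\le C\{S(v)+n^{-1}\}$. Since $|\nabla\varphi^{-t}|\le e^{C_0t}$ on $\Lambda$, the derivative of $v$ along $E^s$ is at most $Cr^{-1}\{S(v)+n^{-1}\}$.

**Step 3.** Increase $C_0$ so that $r^l\le n^{-1}$. Orbits and unstable discs lie in $\Lambda$. Ordinary interpolation on them bounds the remaining directional derivatives by $Cr^{-1}\{S(v)+r^l\}$. Therefore
$$S(\nabla v)\le Cr^{-1}\{S(v)+n^{-1}\}.$$
Apply this successively to the derivatives of $g$ of order below $l$. It gives $S(\nabla^jg)\le Cr^{-j}\{S(g)+n^{-1}\}$ for $j\le l$. Taylor expansion to order $l$ completes the proof. ∎

In particular, the Lipschitz norms of $g$ and $\nabla g$ on $\Lambda$ are $\preceq S(g)+n^{-1}$.

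**Lemma 6 (from trajectories to fields).** *With probability tending to one, the following holds for every $F=G+g\in\mathcal B$ and every solution $Z=X+D$ of $F$:*
$$S(g)+\frac1T\int_0^T|D|\preceq\frac{1+\|D\|}{\sqrt n},\qquad\sup_I|D|\le C\{\lambda^{-1/2}\|D\|_I+S(g)\}. \tag{S.4}$$
*Here $I\subset[0,T]$ is any interval with length in $[1,2]$.*

*Proof.* Partition $[0,T]$ into equal intervals of length comparable to $\lambda^{-1/2}$. With probability tending to one, each contains a number of observations comparable to $\sqrt\lambda$. We have
$$D'=g(X)+F(Z)-F(X). \tag{S.5}$$
Gronwall's inequality gives $\sup_I|D|\le C\{\inf_I|D|+|I|S(g)\}$ whenever $|I|\le2$. This proves the second assertion. It also gives
$$T^{-1}\int_0^T|D|\le Cn^{-1/2}\|D\|+C\lambda^{-1/2}S(g). \tag{S.6}$$

Suppose that $S(g)\ge n^{-1}$, since otherwise we are done. By Lemma 5, $|g|\ge S(g)/2$ on a ball of radius $cr$ centred on $\Lambda$. With probability tending to one, the orbit spends time at least $cTr^{C_0}$ in every such ball during $[1,T-1]$. This follows from Lemma 3 and Chebyshev's inequality for $O(r^{-p})$ bump functions, with total failure probability $\preceq T^{-1}$.

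Multiply (S.5) by $w(t)g(X(t))^{\mathrm T}$, where $w(t)=\min(1,t,T-t)$, and integrate by parts. We obtain
$$cTr^{C_0}S(g)^2\le\int w|g(X)|^2\le Cr^{-1}S(g)\int|D|.$$
Insert (S.6) and absorb its last term on the left. ∎

**Lemma 7 (phase expansion).** *There is $r_0>0$ with the following property. Let $Z=X+D$ solve $F=G+g\in\mathcal B$ on $[t_-,t_+]$. Suppose that*
$$\max_{j\le2}S(\nabla^jg)\le\rho\le\bar\rho,\qquad\sup|D|\le\bar\rho\le r_0.$$
*Put $\omega(t)=e^{-c_0(t-t_-)/2}+e^{-c_0(t_+-t)/2}$. Then there is a function $\psi$ with $|\psi|\le C|D|$ and*
$$D=\psi X'+\zeta_g(X)+O(\bar\rho|\psi|+\rho^2+\bar\rho\omega), \tag{S.7}$$
$$\psi'=(\ell g+Q_g)(X)+O(\rho^3+\bar\rho^2\omega), \tag{S.8}$$
*where*
$$Q_g=\ell\{\nabla g\,\zeta_g+\tfrac12\nabla^2G[\zeta_g,\zeta_g]\}-(\ell g)\,\ell(\nabla G\,\zeta_g+g).$$
*If $t_+-t_-\le T$, the set of such pairs $(F,Z)$ has a uniform $Cn^{-3}$-net of logarithmic size at most $CE_n$, where $E_n=n^{4p/s}$.*

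*Proof.* Continue $Z$ slightly beyond the interval, and write $\ell(t)=\ell(X(t))$. For $t'$ near $t$, the function $t'\mapsto\ell(t)\{Z(t')-X(t)\}$ has derivative at least $1/2$. There are therefore unique small $C^1$ functions $\psi$ and $\zeta$ with
$$Z(t-\psi(t))=X(t)+\zeta(t),\qquad\ell\zeta=0,\qquad|\psi|+|\zeta|\le C|D|.$$

Put $\varrho=F(X+\zeta)-G(X)-A\zeta$. Differentiation, together with $\ell'=-\ell A$, gives
$$\psi'=\frac{\ell\varrho}{1+\ell A\zeta+\ell\varrho},\qquad\zeta'=A\zeta+w,\qquad w=\varrho-\psi'F(X+\zeta). \tag{S.9}$$
Here $w=g-(\ell g)G+O((\rho+|\zeta|)^2)$. Variation of constants yields
$$\zeta(t)=K(t,t_-)\zeta(t_-)-K(t,t_+)\zeta(t_+)+\int_{t_-}^{t_+}K(t,t')w(t')\,dt'. \tag{S.10}$$

Convolution with $e^{-c_0|t|}$ is bounded in the supremum norm with weight $\rho+\bar\rho\omega$. Since $|w|\le C\rho+Cr_0|\zeta|$, a small $r_0$ gives $|\zeta|\le C(\rho+\bar\rho\omega)$. As $K$ annihilates $G$, substitution in (S.10) gives
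$$\zeta=\zeta_g(X)+O(\rho^2+\bar\rho\omega).$$

The point $Z(t)$ is obtained by flowing $X(t)+\zeta(t)$ along $F$ for time $\psi(t)$. This proves (S.7). Expanding the first equation of (S.9) to second order proves (S.8).

For the last assertion, regard $w$ and $\psi'$ as functions of $(F,\zeta)$. They are $C$-Lipschitz in $F$ for the supremum norm, and $Cr_0$-Lipschitz in $\zeta$. By (S.10) and integration of $\psi'$, the solution $Z$ is a $CT$-Lipschitz function of $(F,\zeta(t_-),\zeta(t_+),\psi(t_-))$. Take an $n^{-4}$-net of these data. The Kolmogorov–Tikhomirov bound for $\mathcal B$ gives logarithmic size $O(n^{4p/s})$. ∎

**Lemma 8 (the adjoint).** *Put $H=\nabla f(\hat X;\hat\theta)-A$ and $\delta(t)=|H(t)|+|\hat X'(t)-X'(t)|$. If $\sup\delta$ is sufficiently small, then*
$$\sup|\hat\ell|\le C,\qquad\int_0^T|\hat\ell-\ell|\le C\Big(1+\int_0^T\delta\Big).$$

*Proof.* For a solution of $y'=-y(A+H)$, the product $y\hat X'$ is a constant $a$. Variation of constants gives
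$$y(t)=\{a-y(\hat X'-X')\}\ell(t)+y(T)K(T,t)-y(0)K(0,t)+\int_0^T(yH)(t')K(t',t)\,dt'.$$

Impose the $p$ linear conditions $y(T)P^s=0$, $y(0)P^u=0$ and $y\hat X'=a$. The identity then implies $\sup|y|\le C|a|$. So these conditions determine a unique solution for each $a$.

Taking $a=1$ shows that $\sup|\hat\ell|\le C$. Now apply the identity to $\hat\ell$ and integrate over $t$. ∎

## S4 The results in Section 3

### S4.1 Proof of Lemma 1

Condition on the orbit and the design. Suppose that a subset of $\mathbb R^{np}$ has an $n^{-2}$-net of logarithmic size $CE_n$. On the event $\|\epsilon\|\le n$, a sub-Gaussian union bound shows that all its elements satisfy
$$|\langle\epsilon,x\rangle|\le C\sqrt{E_n}(1+\|x\|)\le\tfrac18\|x\|^2+CE_n, \tag{S.11}$$
except with probability $e^{-E_n}$. This bound therefore holds simultaneously for polynomially many such sets.

Partition $[0,T]$ into cells with lengths in $[1,2]$. We apply (S.11) to two kinds of restrictions of $D=Z-X$:

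- restrictions to one cell, where $Z$ is a Lipschitz function of its field and its value at the left endpoint;
- restrictions to a run of consecutive cells on which the hypotheses of Lemma 7 hold.

We claim that every solution of every field in $\mathcal B$ then satisfies
$$|\langle\epsilon,D\rangle|\le\tfrac14\|D\|^2+CE_n. \tag{S.12}$$
If $\|D\|^2$ exceeds a large multiple of $TE_n$, this follows by summing (S.11) over the cells.

Otherwise, Lemmas 5 and 6 give $\max_{j\le2}S(\nabla^jg)\preceq\lambda^{-1/2}$, which tends to zero. Call a cell bad if $\sup|D|>r_0$ on it, and let $N_0$ be the number of bad cells. By (S.4), $\|D\|^2\ge c\lambda N_0$. The other cells form at most $N_0+1$ runs covered by Lemma 7. Hence
$$|\langle\epsilon,D\rangle|\le\tfrac18\|D\|^2+C(2N_0+1)E_n.$$
Since $E_n=o(\lambda)$, this proves (S.12).

It follows that
$$\|Y-Z\|^2\ge\|\epsilon\|^2+\tfrac12\|D\|^2-CE_n.$$
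Under $H_0$ we have $\mathrm{RSS}(\mathcal F)\le\|\epsilon\|^2$, so $\mathcal A_n$ holds for large $n$. For any $G\in\mathcal G$ we have $\mathrm{RSS}(\mathcal B)\le\|\epsilon\|^2$, so $\mathcal A_n$ implies $\|\hat X-X\|^2\le Cn^{5p/s}$. Lemma 6 gives the bound on the field. ∎

### S4.2 Proof of Lemma 2

**Step 1. The direction of the departure.** Let $\theta^*$ attain the minimum in (3.5). Under $H_0$, take the true parameter. Put $g^*=f(\cdot;\theta^*)-G$ and $\dot f_j=\partial_{\theta_j}f(\cdot;\theta^*)$.

Condition (2.5) implies that the restriction of the model to $\Lambda_{f_0}$ identifies $\theta^0$ and has injective derivative there. By compactness and the smallness of $\varepsilon_0$, any $\theta$ with $S(f(\cdot;\theta)-G)=o(1)$ lies in a small interior ball about $\theta^0$. On this ball,
$$S(f(\cdot;\theta)-f(\cdot;\theta'))\ge c|\theta-\theta'|. \tag{S.13}$$
By (2.5) and continuity, the Gram matrix of $\dot f_1,\dots,\dot f_q$ for $d_G$ is uniformly nonsingular. After a linear change of basis, which does not affect the test, we may take it to be the identity.

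Let $g^\perp=g^*-\sum_j\vartheta_j\dot f_j$ be $d_G$-orthogonal to all the $\dot f_j$. Lemma 5 gives
$$|\vartheta|+\|\ell g^\perp\|_*\preceq n^{-1/2}.$$
Define
$$b_n=\sqrt{nT}\,v_Gd_G(g^\perp)/\sigma.$$
Under $H_0$, we have $g^\perp=0$ and $b_n=0$.

The field with parameter $\theta^*-(0,\vartheta)$ equals $G+g^\perp+O(|\vartheta|^2)$ in $C^1$. Rescaling it by a factor $1+o(1)$ makes its drift relative to $G$ vanish. Since $|\vartheta|^2=o((nT)^{-1/2})$, definition (2.4) gives $\liminf b_n\ge b$ under $H_{1n}(b)$.

For $1\le j\le q$, put
$$W_j(u)=T^{-1/2}\int_0^{uT}\{\ell\dot f_j-m_G(\dot f_j)\}\,dt,\qquad U=(1,u,W_1,\dots,W_q)^{\mathrm T}.$$
Under the alternative, let $W_0=W^k$ for $k=\{\ell g^\perp-m_G(g^\perp)\}/d_G(g^\perp)$. Then $\|k\|_*\preceq\sqrt T$, so $\|k\|_*\le T^{1/2+c_1}$ for large $s$ and $n$.

By Lemma 3, $(W_0,\dots,W_q)$ converges to a standard Brownian motion. Under $H_0$, let $W_0$ be an auxiliary independent Brownian motion; its coefficient below is zero.

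**Step 2. The fitted phase.** All estimates for fitted quantities are now on $\mathcal A_n$. Put $D=\hat X-X$ and $\hat g=f(\cdot;\hat\theta)-G$. Lemmas 1, 5 and 6 and (S.13) give
$$\|D\|+\|\hat X'-X'\|\preceq1,\qquad|\hat\theta-\theta^*|+T^{-1}\int|D|\preceq n^{-1/2}.$$
Lemma 7 applies with deterministic $\rho\preceq n^{-1/2}$ and $\bar\rho\preceq\lambda^{-1/2}$. Choose $\rho$ so that it also bounds $|\hat\theta-\theta^*|$ and the Lipschitz norms of $g^*$ and $\nabla g^*$ on $\Lambda$.

Expand $\hat g$ to second order about $\theta^*$. Note that $\tau^*\partial_\tau f=G+g^*$ and $\ell G=1$. Since $Q_g$ is quadratic in $g$, (S.8) becomes
$$\psi'=\text{constant}+\ell g^\perp+\sum_{j=1}^q\vartheta_j'\,\ell\dot f_j+\rho^2\sum_le_lk_l+O(\rho^3+\bar\rho^2\omega).$$
The last sum has a fixed number of terms. The $e_l$ are bounded random numbers, and the $k_l$ are deterministic functions with $\|k_l\|_*\le C$.

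Integrate from $T/2$. By Lemma 3, each integral of a $k_l$ is an affine function plus $O_P(\sqrt T)$. Also $|\int_{T/2}^t\omega|\le C\omega(t)$. Therefore, for a random vector $a$,
$$\sqrt n\,\psi(uT)=U(u)^{\mathrm T}a+\frac{\sigma b_n}{v_G}W_0(u)+\chi(uT)+\mathrm{rem}(u). \tag{S.14}$$
Here $\chi$ is a deterministic function on the suspension with $\|\chi\|_*\preceq1$. The root mean square of the remainder over the design is
$$O_P(\sqrt{nT}\rho^2+\sqrt nT\rho^3+\sqrt\lambda\,\bar\rho^2)\preceq O_P(\lambda^{-1/2}).$$

The left side of (S.14) has root mean square at most $C\|D\|\preceq1$. By Lemma 4, the empirical Gram matrix of $(U,W_0)$ has an almost surely nonsingular limit. Hence
$$|a|+b_n\preceq O_P(1). \tag{S.15}$$

**Step 3. The estimated regressors.** Subtract $\sqrt T\,m_G(\dot f_j)u$ from $\hat W_j$, which leaves $\hat M$ unchanged. Call the resulting regressor vector $\hat U$.

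By Lemma 8, $\hat U-U$ vanishes at zero and has total variation $\preceq T^{-1/2}+\lambda^{-1/2}$. Define $M_n$ and $\Gamma_n$ from $U$, and write $\phi_u=M_n1_u$ and $\hat\phi_u=\hat M1_u$. Then
$$\sup_u\|\hat\phi_u-\phi_u\|_\infty\preceq O_P(T^{-1/2}+\lambda^{-1/2}).$$

Let $J\phi(u)=\int_0^u\phi$. We have $\hat\Gamma-\Gamma_n=J(\hat M-M_n)J^*$. Since $J$ is Hilbert–Schmidt, this tends to zero in trace norm. Also $\hat\sigma\to\sigma$ in probability, because $\|D\|\preceq1$.

**Step 4. The residual process.** By (3.2), $\hat\sigma R_n(u)=\langle\epsilon-D,\hat\iota\hat\phi_u\rangle$. By the Cauchy–Schwarz inequality, we may replace $\hat\iota\hat\phi_u$ by $\iota\phi_u$ in the term containing $D$.

Substitute (S.7). Since $\sum_i\omega(t_i)\le C\lambda$, its remainder contributes
$$O_P(\bar\rho\|D\|+\sqrt n\rho^2+n^{-1/2}\lambda\bar\rho)=o_P(1).$$
Next substitute (S.14) and apply Lemma 4 to each term. For this purpose, note that $\sqrt n\,\zeta_{\hat g}$ is, up to $o(1)$, a finite combination of deterministic Hölder functions with coefficients $\preceq1$. By (S.15), all averaging errors are $\preceq O_P(T^{-1/8})$.

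The terms containing $\chi$ and $\zeta_{\hat g}$ average to multiples of $\int\phi_u=0$. The term $U^{\mathrm T}a$ disappears because $\int U\phi_u=0$. Thus, uniformly in $u$,
$$\langle D,\hat\iota\hat\phi_u\rangle=\sigma b_n\int_0^1W_0\phi_u+o_P(1).$$

For the noise, Kolmogorov's inequality gives $\sup_u|\langle\epsilon,\iota1_u\rangle|=O_P(1)$. Apply (S.11) to the initial segments of $F(Z)-X'$, using the net of Lemma 7. This gives
$$\sup_u|\langle\epsilon,(\hat\iota-\iota)1_u\rangle|\preceq O_P(n^{-1/2}).$$

The function $\hat\phi_u$ has total variation $O_P(\sqrt T)$. Summation by parts therefore allows $\hat\iota$ to be replaced by $\iota$, with error $\preceq O_P(\lambda^{-1/2})$.

Further, $\hat\phi_u-\phi_u$ is the sum of two functions. One has supremum and total variation $o_P(1)$. The other is a combination of the entries of $U$ with coefficients $o_P(1)$. Since $\langle\epsilon,\iota U_j\rangle=O_P(1)$, we may also replace $\hat\phi_u$ by $\phi_u$.

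The expansion now holds with
$$B_n(u)=\langle\epsilon,\iota\phi_u\rangle/\sigma,\qquad V_n=-JM_nW_0.$$

Given the orbit and the design, $B_n$ is a sum of independent terms with weights $O_P(n^{-1/2})$. By Lemma 4, its covariance kernel is that of $\Gamma_n$ plus $o_P(1)$, uniformly. Convergence of the kernels and their traces gives tightness in $L^2$, and Lindeberg's theorem gives the conditional Gaussian limit.

Finally, $M$ annihilates constants, and the limit of $W_0-W_0(1)$ has covariance $J^*J$. The conditional covariance of $V$ is therefore $JMJ^*JMJ^*=\Gamma^2$. ∎

### S4.3 Proof of Theorem 3.1 (under the null hypothesis)

Along every null sequence, Lemmas 1 and 2 give $P(\mathcal A_n)\to1$ and $PM_n\xrightarrow{d}\mathcal L(b,0)$. The limit has a continuous distribution, so the rejection probability tends to $\alpha$. ∎

### S4.4 Proof of Theorem 3.2 (under global alternatives)

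If (3.5) fails, the second inequality of Lemma 1 is impossible. Hence $P_G(\mathcal A_n)\to0$ uniformly. ∎

### S4.5 Proof of Theorem 3.3 (under local alternatives)

Take any sequence $G_n\in H_{1n}(b)$. Along a subsequence, either Theorem 3.2 applies, or Lemma 2 applies with $b_n\to b'\in[b,\infty]$. The test always rejects outside $\mathcal A_n$.

Suppose that $b'<\infty$. Given $\Gamma$, the process $B+b'V$ has covariance $\Gamma+b'^2\Gamma^2$. On $\mathcal A_n$, the statistic $PM_n$ therefore differs by $o_P(1)$ from a variable converging in law to $\mathcal L(b,b')$. Since $\mathcal L(b,b')\ge\mathcal L(b,b)$, the lower limit of the power is at least $\beta(b)$.

If $b'=\infty$, then $\int R_n^2\to\infty$ in probability on $\mathcal A_n$, because $V\ne0$ almost surely. As $\hat\Gamma$ has trace at most $1/2$, the power tends to one. ∎

## S5 The result in Section 4

### Proof of Theorem 4.1

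In this proof, $X,\ell,m,d,v$ and $\iota$ refer to $f_0$, and $\delta=(nT)^{-1/2}$.

**Step 1. The alternatives.** For a smooth scalar function $k$, we have $\ell(kf_0)=k$. There are infinitely many closed orbits, and $k$ can have arbitrary averages on any finite number of them. The kernel of $d$ therefore has infinite codimension.

Choose a basis $f_0,\bar f_1,\dots,\bar f_q$ of the tangent space of the model, with the $\bar f_j$ driftless and $d$-orthonormal. For a fixed $N$, extend the $\bar f_j$ by smooth driftless fields $g_1,\dots,g_N$ to a larger $d$-orthonormal family.

For fixed $a\in\mathbb R^{q+2}$ and $a'\in\mathbb R^N$, choose $\theta_n=\theta^0+O(\delta)$ so that
$$f(\cdot;\theta_n)=f_0+\frac{\sigma\delta}v\Big\{\frac{a_2}{\sqrt T}f_0+\sum_{j=1}^qa_{j+2}\bar f_j\Big\}+O(\delta^2).$$
Put
$$G=f(\cdot;\theta_n)+\frac{\sigma\delta}v\sum_{j=1}^Na_j'g_j.$$
For large $n$, $G\in\mathcal G$. It satisfies $H_0$ if $a'=0$.

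Suppose that $F=f(\cdot;\theta)$ has $m_G(F-G)=0$ and $d_G(F-G)=O(\delta)$. By (2.5) and the continuity of $m_G$ and $d_G$,
$$c|\theta-\theta^0|\le O(\delta)+o(1)|\theta-\theta^0|.$$
Thus $\theta-\theta^0=O(\delta)$. Linearization and orthogonality give $\Delta(G)\ge\sigma\delta\{|a'|-o(1)\}$. So $G\in H_{1n}(b)$ for large $n$ whenever $|a'|>b$.

**Step 2. Coupling the stationary trajectories.** Replace the potentials in (F2) by their one-sided versions. They still differ by $O(\delta)$ in a Hölder norm.

Let $e_G$ and $\mathfrak m_G$ be the normalized leading eigenfunction and eigenmeasure. For an admissible word $w$ of length $l$,
$$\nu_G[w]=\int\exp\Big\{\sum_{j<l}\mathfrak p_G(\mathsf S^j(w\xi))\Big\}e_G(w\xi)\,\mathfrak m_G(d\xi),$$
where the integral is over admissible continuations $\xi$.

By bounded distortion, the integrands for $f_0$, divided by $\nu_{f_0}[w]$, are uniformly bounded and equicontinuous. Hence (F3) gives
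$$\nu_G[w]/\nu_{f_0}[w]=e^{O(l\delta)}\{1+o(1)\}$$
uniformly in $w$. For $l=O(T)$ this ratio tends to one, because $T\delta=\lambda^{-1/2}\to0$.

Also $h_G-h_{f_0}=O(\delta)$. For any fixed $C$, the two suspension points can therefore be coupled so that, with probability tending to one, they have the same height and the same symbols for $|j|\le CT$.

Take $C$ large. On this event, corresponding return points and roof values during $[-2T,3T]$ differ by $O(\delta)$. Advance the trajectory of $G$ by the time $\sigma a_1/(v\sqrt n)$, and call it $X_G$. By stationarity, this does not change its law. We have $|X_G-X|\le CT\delta$ on $[-T,2T]$.

Apply Lemma 7 on that interval, with $\rho=C\delta$ and $\bar\rho=CT\delta$. On $[0,T]$ the boundary terms are negligible, and $\psi(0)=\sigma a_1/(v\sqrt n)+o(n^{-1/2})$.

Let $U$ consist of $1$, $u$ and the paths $T^{-1/2}\int_0^{uT}\ell\bar f_j$. Let $\tilde W$ consist of the paths $T^{-1/2}\int_0^{uT}\ell g_j$. Since $\sqrt n(\delta+T\delta^2)\to0$, (S.7) and (S.8) give
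$$\|X_G-X-\sigma\iota(U^{\mathrm T}a+\tilde W^{\mathrm T}a')\|=o_P(1).$$

The errors are Gaussian. The law of the data under $G$ is therefore within $o(1)$, in total variation, of their law $\mathbb Q_{a,a'}$ in the model
$$Y=X+\sigma\iota(U^{\mathrm T}a+\tilde W^{\mathrm T}a')+\epsilon. \tag{S.16}$$

**Step 3. The power bound.** In (S.16), we allow the test to observe $X$ as well. Under both hypotheses, give $a$ the prior $N(0,\varsigma^2I)$. Under the null put $a'=0$. Under the alternative, take an independent $a'\sim N(0,b_1^2I/N)$, where $b_1>b$.

Pass to a subsequence on which the minimal power of $\Psi_n$ converges to its upper limit $\beta_*$. By Steps 1 and 2 and Fatou's lemma, the mixture size is at most $\alpha+o(1)$. The mixture power is at least $\beta_*P(|a'|>b)-o(1)$.

Let $LR_n$ be the likelihood ratio of the two mixtures. For any test and any $k>0$,
$$E_1\Psi_n\le kE_0\Psi_n+1-E_0\min(LR_n,k). \tag{S.17}$$

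Write $\mathbf U=\iota U^{\mathrm T}$ and $\mathbf W=\iota\tilde W^{\mathrm T}$ for the design matrices. Given the orbit and the times, both mixtures are Gaussian. The conditional null law of $\log LR_n$ is that of $\mathcal L(b_1,0)$, with the $\gamma_j$ replaced by the eigenvalues of
$$N^{-1}\mathbf W^{\mathrm T}(I+\varsigma^2\mathbf U\mathbf U^{\mathrm T})^{-1}\mathbf W.$$
This law is continuous in the eigenvalues for the $\ell^1$ norm.

Let $n\to\infty$ and then $\varsigma\to\infty$. By Lemmas 3 and 4, the matrix converges in law to $N^{-1}(\int\tilde W_jM\tilde W_l)_{j,l}$. The $\tilde W_j$ are now independent Brownian motions, independent of $M$. The nonzero eigenvalues of this matrix are those of
$$M\Big(N^{-1}\sum_{j\le N}\tilde W_j\otimes\tilde W_j\Big)M.$$
By the law of large numbers in trace norm, this operator converges to $MJ^*JM$ as $N\to\infty$. The latter has the same nonzero eigenvalues as $\Gamma=JMJ^*$.

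Also $P(|a'|>b)\to1$ as $N\to\infty$. Finally, let $b_1\downarrow b$ and take $k=e^{c_\alpha}$ in (S.17). We obtain
$$\beta_*\le e^{c_\alpha}\alpha+1-E\min(e^{\mathcal L(b,0)},e^{c_\alpha})=\beta(b).$$
The equality holds because, given $\Gamma$, the variables $\mathcal L(b,0)$ and $\mathcal L(b,b)$ have the null and alternative laws of the log likelihood ratio between the equivalent measures $\bigotimes_jN(0,1)$ and $\bigotimes_jN(0,1+b^2\gamma_j)$.

Thus $\beta(b)$ is the Neyman–Pearson power for this pair, with $\Gamma$ observed. As $b\to0$ the likelihood ratio tends to one, so $\beta(b)\to\alpha$. As $b\to\infty$, the test based on the first coordinate alone has power tending to one, so $\beta(b)\to1$. ∎
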